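\documentclass[11pt]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eoe}{\hfill$\triangleleft$}

\begin{document}
\title{The Existence of Approximate Equilibria for\\ Set Packing and Market Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Set packing games can lose their pure Nash equilibria when several players may select the same item and each item has its own priorities, or its own lottery over priorities. We show that approximate pure equilibria still exist, for arbitrary finite strategy sets. The result holds for market games, where every customer ranks the strategies of all players and takes the best one on offer, and all players agree on the customers' weights. If customers use at most $N$ ranks, there is a pure profile in which no player can improve by more than a factor $\exp(O(\sqrt{\log N\log\log N}))=N^{o(1)}$, plus $1/N$ of the total weight. The additive term can be dropped if every positive payoff is at least $1/N$ of the total weight. We also show that no constant factor suffices, even for throughput scheduling on unrelated machines.
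\end{abstract}

\section{Introduction}

In the set packing games of de Jong and Uetz \cite{JU}, each player selects a feasible set of weighted items, and an item that has been selected is unavailable to everybody else. Under this rule every optimal packing is a pure Nash equilibrium. Their paper ends by proposing a model in which several players may select the same item, which is then allocated fractionally or at random. They point out that this needs new techniques, since a player can now reduce the payoff of another.

In that model existence is the first problem. Two players and four items suffice to rule out pure equilibria. We therefore ask for which $\alpha$ there is always an $\alpha$-approximate pure equilibrium. We allow every item its own lottery over priority orders of the players, and we do not require strategy sets to be downward closed. In fact, we work in the larger class of \emph{market games}. Here every customer ranks the strategies of all players and goes to the player whose current strategy it likes best. A player earns the total weight of its customers. Voronoi games and finite Hotelling--Downs games are of this kind.

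If customers use at most $N$ ranks, a potential function gives the factor $N+1$. Our main result is that every finite market game of this kind has a pure profile in which no player can improve by more than a factor
\[
\alpha=\exp\bigl(O(\sqrt{\log N\log\log N})\bigr)=N^{o(1)},
\]
plus $1/N$ of the total weight. For set packing games one can take any $N$ that is at least the number of players, however many strategies they have. The additive term can be dropped when all positive payoffs are at least $1/N$ of the total weight. This gives purely multiplicative bounds for Voronoi games with unit customers, and for set packing games with integer weights and priority classes.

The equilibrium can also be chosen to respect any given profile, in the sense that the customers who lose have at most $1/\log N$ of the total weight. Finally, we show that $\alpha$ cannot be a constant. The lower bound is $\Omega((\log\log N)^{1/4})$, so we do not determine the exact order of growth. Our results concern existence, and we give no efficient algorithm.

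\section{Motivation \& Related Work}

On a portal where providers bid for jobs, customers usually care who serves them, and they disagree about it. The welfare analysis of such markets is well developed. Games of this type are valid utility games, whose price of anarchy is at most~$2$ by Vetta \cite{Vetta}. But this bound says nothing about pure outcomes when no pure equilibrium exists.

Exact equilibria need special structure. Equal sharing gives the market sharing games of Goemans et al.~\cite{GLMT}, which are congestion games \cite{Rosenthal}. Gopalakrishnan et al.~\cite{GMW} show that the sharing rules which guarantee pure equilibria for all strategy sets are generalized weighted Shapley values, with one weight system common to all resources. Ackermann et al.~\cite{AGMRV} let every resource have its own priorities, and prove existence for singleton and matroid strategy sets. For general strategy sets, Ravindran Vijayalakshmi et al.~\cite{RST} give counterexamples in a cost model with priority lists. Voronoi games on graphs need not have pure equilibria either \cite{DT}.

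Closest to our question are the approximately stable matchings of Kawase and Iwasaki \cite{KI}. In our terms, they consider strict priorities and downward closed strategy sets. For unit weights they obtain a factor $k$ when the strategy sets are intersections of $k$ matroids, and a lower bound of~$2$. We are not aware of an earlier sublinear bound for arbitrary strategy sets. For comparison, in weighted congestion games with $n$ players and arbitrary nondecreasing costs, the best possible factor lies between $\Omega(n/\log n)$ and $n$ \cite{CGGPW}.

Our proof uses three known ideas. Lemma~\ref{lem:block} adapts the iterated rounding of Jiang, Munagala and Wang \cite{JMW} for stable committees, so that each player contributes at most one strategy. Customers are grouped by the logarithmic method of Bentley and Saxe \cite{BS}. A displaced player chooses at random among many alternatives, as in the dynamic matching algorithm of Baswana et al.~\cite{BGS}. Their analysis assumes an oblivious adversary, whereas here the other players react to the random choice. Lemma~\ref{lem:steady} deals with this. The lower bound uses digraphs whose existence was shown by Anbalagan et al.~\cite{AHLNVW}, and a girth bound of Aharoni et al.~\cite{ABCGZ}.

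\section{Preliminaries}

A \emph{market game} has $n$ players and a finite set $V$ of customers. Player $i$ has a finite nonempty set $E_i$ of strategies, and we regard these sets as disjoint. Customer $v$ has a weight $\mu(v)>0$, normalized so that $\mu(V)=1$. It gives each strategy $e$ a \emph{rank} $h_v(e)\in\{0,1,\dots,M\}$, where $0$ means unacceptable. Strategies of different players never have the same positive rank.

In a profile $S=(e_1,\dots,e_n)$, the \emph{height} of $v$ is $H_v=\max_i h_v(e_i)$. If $H_v>0$, then $v$ is \emph{served} by the unique player who attains this maximum. The payoff $u_i(S)$ is the weight that $i$ serves. We call $S$ an \emph{$(\alpha,\varepsilon)$-equilibrium} if
\[
u_i(e,S_{-i})\le\alpha\,u_i(S)+\varepsilon\qquad\text{for all $i$ and all $e\in E_i$.}
\]
Customers with random preferences are included, as we can split them into one customer for each realization.

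A \emph{set packing game with shared items} has a finite set $J$ of items with weights $w_j>0$, and each player has an arbitrary nonempty family of subsets of $J$. Every item draws a linear order of the players from its own distribution, and goes to the first player who selected it. Payoffs are expected weights. This is a market game with $M=n$. There is one customer for each item $j$ and each possible order. It ranks the sets containing $j$ by the position of their player, and gives rank $0$ to all other sets. The game has \emph{priority classes} if each item has an ordered partition of the players and orders each class uniformly at random. The item is then shared equally in the best class that selects it.

For a given profile and $U\subseteq V$, define the \emph{reach} of player $i$ on $U$ by
\[
\lambda_i(U)=\max_{e\in E_i}\ \mu\{v\in U: h_v(e)\ge\max(H_v,1)\}.
\]
It is subadditive in $U$, and it cannot increase when $U$ shrinks or the heights in $U$ rise. Let $u_i^U$ be the weight that $i$ serves in $U$. If $h_v(e)=H_v>0$ for some $e\in E_i$, then $i$ serves $v$. Hence
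\begin{equation}\label{eq:reach}
u_i^U\ \le\ \lambda_i(U)\ \le\ u_i^U+\max_{e\in E_i}\mu\{v\in U:h_v(e)>H_v\}.
\end{equation}
A deviating player can win only its own customers and customers whose height it exceeds. So for all $e\in E_i$,
\begin{equation}\label{eq:dev}
u_i(e,S_{-i})\ \le\ u_i(S)+\mu\{v:h_v(e)>H_v\}\ \le\ u_i(S)+\lambda_i(V).
\end{equation}
We write $\log$ for the binary logarithm.

\section{An Illustrating Example}

The following instance is due to Kawase and Iwasaki \cite{KI}.

\begin{example}\label{ex:pennies}
There are four items of weight $1$. Player 1 may select any subset of $\{1,3\}$ or of $\{2,4\}$. Player 2 may select any subset of $\{1,4\}$ or of $\{2,3\}$. Items $1$ and $2$ prefer player 1, and items $3$ and $4$ prefer player 2. \eoe
\end{example}

Each player can obtain two items against any strategy of the other. They cannot both have two items, since any two of their maximal sets intersect. So there is no $(\alpha,0)$-equilibrium with $\alpha<2$.

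Consider the profile $(\{1,3\},\{1,4\})$, and let player 2 switch to $\{2,3\}$. Items $2$ and $3$ rise, and item $4$ falls. In general, a switch can lower only the customers that the switching player served before. Without such falls, improvement dynamics would terminate.

\section{Warmup: A Linear Bound}

\begin{theorem}\label{thm:linear}
Every market game has an $(M+1,0)$-equilibrium.
\end{theorem}
\begin{proof}
Let $S$ maximize $\sum_v\mu(v)H_v$. If player $i$ switches to $e$, every customer with $h_v(e)>H_v$ rises by at least $1$. Only customers of $i$ can fall, each by at most $M$. Hence $\mu\{v:h_v(e)>H_v\}\le Mu_i(S)$, and \eqref{eq:dev} gives the claim.\qed
\end{proof}

The factor $M$ appears because a customer may rise $M$ times between two falls. To do better, we choose the switches so that, on average, each fall causes far less work.

\section{Subpolynomial Approximate Equilibria}

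The main result of this paper is the following.

\begin{theorem}\label{thm:main}
Let $N\ge4$, and let $S^0$ be any profile of a market game with $M\le N$. Then there is an $(\alpha,1/N)$-equilibrium $S$ with
\[
\alpha=\exp\bigl(O(\sqrt{\log N\log\log N})\bigr),
\]
such that the customers whose height is lower in $S$ than in $S^0$ have total weight at most $1/\log N$. The implied constant is absolute.
\end{theorem}

We obtain $S$ from a random process. Whenever a player switches, we treat its former customers as new arrivals. We show that the total size of all switches is at most $N^{o(1)}$ times the weight of all arrivals. A player switches only when its payoff is small compared with its reach, so the switches create few arrivals. Together, these two facts bring the process close to rest.

Let $c=448$, and put
\begin{gather*}
g=2\bigl\lceil\sqrt{\log N\log\log N}\,\bigr\rceil,\qquad d=\lceil 3\log N/g\rceil,\qquad L=dg,\qquad R=2^g,\\
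K=8cL^3,\qquad \rho=8KL,\qquad X=3\rho^{2d+1}R^2,\qquad \delta=\frac1{16LX}.
\end{gather*}
Then $L$ is even, $3\log N\le L=O(\log N)$, and $X=\exp(O(\sqrt{\log N\log\log N}))$. Raising $N$ to a constant only affects the implied constant in the theorem. So we may assume that
\begin{equation}\label{eq:large}
4L\rho^d\le 16X\le 2^{L/2}\qquad\text{and}\qquad (L+1)2^{-L/2}\le 1/N.
\end{equation}

\subsection{Blocking with Few Players}

The first lemma says that a few players can leave little room for all the others. It allows ties between players, so it can be applied to copies of one player.

\begin{lemma}\label{lem:block}
Let $D\subseteq V$, let $G$ be a finite set of players, and let $b>0$. We can select at most $c\mu(D)/b$ players of $G$, and one strategy for each, with the following property. Let $\tau_v$ be the highest rank that $v$ gives to a selected strategy, or $0$ if there is none. Then every strategy $e$ of an unselected player of $G$ satisfies
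\[
\mu\{v\in D:h_v(e)>\tau_v\}\le b.
\]
\end{lemma}
\begin{proof}
For $\beta>0$, consider an auxiliary game on $G$. A player may abstain and earn $\beta$. Or it picks a strategy and earns the weight of the customers in $D$ who rank it strictly above $0$ and strictly above the picks of all other players. Take a mixed Nash equilibrium \cite{Nash}, and let $\Pi$ be the random set of players who pick a strategy. Each of them expects at least $\beta$, so $\beta\,\E|\Pi|\le\mu(D)$.

Let $T_v$ be the highest rank that $v$ gives to a pick, or $0$ if there is none. Let $\sigma_v$ be a median of $T_v$, so that $T_v\ge\sigma_v$ and $T_v\le\sigma_v$ each have probability at least $1/2$. A strategy $e$ with $h_v(e)>\sigma_v$ wins $v$ with probability at least $1/2$. Hence, if its player abstains with positive probability,
\begin{equation}\label{eq:median}
\mu\{v\in D:h_v(e)>\sigma_v\}\le2\beta.
\end{equation}
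Let $D'=\{v\in D:T_v\ge\sigma_v\}$. Then $\E[\mu(D')-\beta|\Pi|/4]\ge\mu(D)/4$. So some outcome of positive probability has $\mu(D')\ge\mu(D)/4$ and $|\Pi|\le4\mu(D)/\beta$. Select the players of $\Pi$ with their picks. All other players satisfy \eqref{eq:median}.

Now remove $\Pi$ from $G$ and $D'$ from $D$, and repeat until no customer is left. In step $r=0,1,\dots$ use $\beta_r=(b/16)(7/8)^r$. Before step $r$, the remaining weight is at most $(3/4)^r\mu(D)$. So we select at most
\[
\frac{64\mu(D)}b\sum_{r\ge0}(6/7)^r=\frac{c\mu(D)}b
\]
players. Each customer has $\tau_v\ge\sigma_v$ for the step in which it is removed. By \eqref{eq:median}, the weight in the statement is at most $\sum_r2\beta_r\le b$.\qed
\end{proof}

Apply the lemma to more than $c\mu(D)/b$ copies of player $i$, so that some copy is unselected. We obtain a \emph{list} $F\subseteq E_i$ with $|F|\le c\mu(D)/b$, such that every strategy of $i$ beats $\tau_v=\max_{f\in F}h_v(f)$ on at most weight $b$ of $D$. Here the maximum over an empty list is $0$.

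In the second application, players have different costs of switching.

\begin{lemma}\label{lem:batch}
Let a profile, a set $P\subseteq V$ and costs $\kappa_i\ge0$ be given. There is a simultaneous switch by players of total cost at most $\mu(P)/(8L^2)$, after which
\[
\lambda_i(P)\le2K\kappa_i+z_i+2^{-L}\qquad\text{for all }i,
\]
where the numbers $z_i\ge0$ satisfy $\sum_iz_i\le K\mu(P)$.
\end{lemma}
\begin{proof}
For $j=1,\dots,L$, apply Lemma~\ref{lem:block} with $D=P$ and $b=2^{-j}$ to the players who have not been selected yet and have $K\kappa_i\le2^{-j}$. Then let all selected players switch to their selected strategies. Each step costs at most $c\mu(P)/K$, which gives the bound on the total cost.

Suppose that player $i$ takes part without being selected in exactly the first $j$ steps, where $0\le j\le L$. After the switch, each of its strategies exceeds the heights on at most weight $2^{-j}$ of $P$. If $j<L$, then either $2^{-j}<2K\kappa_i$, or $i$ is selected in step $j+1$. Let $z_i$ be the new value of $u_i^P$, plus $2^{-j}$ if $i$ is selected in step $j+1$. The bound on the reach follows from \eqref{eq:reach}, and $\sum_iz_i\le(1+2cL)\mu(P)\le K\mu(P)$.\qed
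\end{proof}

\subsection{The Process}

We start from $S^0$. At any time, each customer either is \emph{loose} or belongs to one \emph{pile}. Initially all customers are loose. When a player switches, even to its current strategy, all customers it served just before become loose. We say that their current \emph{life} ends and a new one begins. Heights never decrease during a life. An existing pile never gains customers, so the reach of a player on a pile never increases.

Each pile $P$ has a \emph{level} $\ell\in\{0,\dots,L-1\}$, a \emph{tier} $\lfloor\ell/g\rfloor\in\{0,\dots,d-1\}$, and a factor $\omega(P)=\rho^{\lfloor\ell/g\rfloor}$. Put $m_i(0)=0$ for all $i$. Each round $t=1,\dots,2^L-1$ has three steps.

\begin{enumerate}
\item \emph{Merge.} Let $2^\ell$ be the largest power of two dividing $t$. The loose customers and all piles of level below $\ell$ are merged into a new pile $P_t$ of level $\ell$.
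\item \emph{Block.} Let $y_i$ be the weight that $i$ serves in piles whose tier is at most that of $P_t$. Carry out the switch of Lemma~\ref{lem:batch} for $P_t$, with costs
\[
\kappa_i=y_i+\frac{L\,m_i(t-1)}{\rho\,\omega(P_t)}.
\]
Then let $m_i(t)=\max_P\omega(P)\lambda_i(P)$, where $P$ ranges over the current piles.
\item \emph{Move.} Call $i$ \emph{unhappy} if $m_i(t)\ge2^{-L/2}$ and $u_i<\delta m_i(t)$. If there is an unhappy player, one such player $i$ makes a \emph{move}, as described next.
\end{enumerate}

Let $P$ be a pile attaining $m_i(t)$, and let $a$ be the power of two with $a\le m_i(t)<2a$. The move belongs to the \emph{task} $(i,P,a)$. Put $b=a/(4L\omega(P))$. Since $a\ge2^{-L/2}$, we have $b\ge2^{-L}$ by \eqref{eq:large}.

A task goes through \emph{phases}, and it keeps its current phase between its moves. A phase has a set $D$ of customers and a list $F\subseteq E_i$ for $D$ and $b$, with \emph{targets} $\tau_v=\max_{f\in F}h_v(f)$. The first phase starts when the task is first used, with $D=P$. A customer of $D$ is \emph{active} if it is still in $P$ and $H_v<\tau_v$. The active set of a phase can only shrink. As long as it has weight at most $\mu(D)/2$, player $i$ starts a new phase whose set $D$ is this active set. Then $i$ switches to a uniformly random strategy of the current list.

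These draws are the only randomness, and all other choices follow fixed rules. We call $a$ the \emph{value} of the task, of its phases and of its moves.

\begin{lemma}\label{lem:phases}
Every task has at most $L$ phases. In particular, moves are well defined.
\end{lemma}
\begin{proof}
Suppose that player $i$, while preparing a move, completes phase $L$. The active set then has weight at most $2^{-L}\le b$. Every other customer of $P$ has reached its target in one of the $L$ phases. So each strategy of $i$ exceeds the heights on at most weight $(L+1)b\le a/(2\omega(P))$ of $P$. Moreover, $u_i<2\delta a\le a/(2\omega(P))$. By \eqref{eq:reach} we get $\omega(P)\lambda_i(P)<a$, a contradiction.\qed
\end{proof}

Let $B$ be the total weight of all lives, including the initial ones. The piles correspond to the binary digits of $t$, so there are at most $L$ piles at any time. A life enters at most $L$ piles, because their levels increase. Hence, with $P_t$ taken at its creation,
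\begin{equation}\label{eq:entries}
\sum_t\mu(P_t)\le LB.
\end{equation}
In Step 2, a player serves at most weight $m_i(t-1)/(\rho\,\omega(P_t))$ in each pile of higher tier than $P_t$, by \eqref{eq:reach}. So its payoff before the switch is at most $\kappa_i$. By Lemma~\ref{lem:batch} and \eqref{eq:entries},
\begin{equation}\label{eq:cost}
\text{the costs $\kappa_i$ of all switches in Step 2 add up to at most } B/(8L).
\end{equation}
The same bound therefore holds for the weight of all lives that end in Step 2.

\subsection{Counting Phases}

A player may have a large reach on a new pile only because it serves many customers of older piles. The factors $\omega$ ensure that such a reach does not start new tasks for free.

\begin{lemma}\label{lem:credit}
The total value of all phases is at most $\rho^{d+1}RB$.
\end{lemma}
\begin{proof}
With $y_i$ and $z_i$ from round $t$, let $r_i(t)=\omega(P_t)(2Ky_i+z_i)$. By Lemma~\ref{lem:batch}, $\rho=8KL$ and \eqref{eq:large}, after Step 2 we have
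\begin{equation}\label{eq:new}
\omega(P_t)\lambda_i(P_t)\le\tfrac14m_i(t-1)+r_i(t)+\tfrac142^{-L/2}.
\end{equation}

Fix $i$ and a power of two $a\ge2^{-L/2}$. Call round $t$ \emph{rich} if $r_i(t)\ge a/4$. Suppose that $t$ is not rich and $m_i(t-1)<2a$. Then the right side of \eqref{eq:new} is less than $a$. So $P_t$ never belongs to a task $(i,P_t,a)$, and $m_i(t)<2a$.

It follows that $i$ has no task of value $a$ before the first rich round. Now consider the rounds from one rich round up to, but excluding, the next, or up to the end. Let $t_0$ be the first of them with $m_i(t_0)<2a$, if there is one. No move of value $a$ by $i$ occurs in these rounds before $t_0$, and all later ones use piles that exist at $t_0$. Hence $i$ has at most $L$ tasks of value $a$ per rich round. The powers of two up to $4r$ add up to at most $8r$. So the total value of all tasks is at most $8L\sum_{i,t}r_i(t)$.

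It remains to bound this sum. A life in a pile of level $\ell$ entered its first pile less than $2^{\ell+1}$ rounds ago. So a life lies in piles of tier at most $s$ only during $R^{s+1}$ consecutive rounds. If $P_t$ has tier $s$, then $R^s$ divides $t$. Thus each life is counted in the numbers $y_i$ in at most $R$ rounds per tier. With \eqref{eq:entries},
\[
\sum_{i,t}r_i(t)\le\rho^{d-1}(2KdR+KL)B\le\rho^dRB.
\]
By Lemma~\ref{lem:phases}, all phases have total value at most $8L^2\rho^dRB\le\rho^{d+1}RB$.\qed
\end{proof}

\subsection{Counting Moves}

One phase may contain many moves, since its player can be displaced again and again. We control this on several time scales at once. For $s=0,\dots,d$, an \emph{$s$-window} is a maximal set of rounds $t$ with the same value of $\lfloor t/R^s\rfloor$. Let $A_s$ be the sum, over all $s$-windows, of the values of the phases that have a move in the window. Then $A_0$ is the total value of all moves, and $A_d$ is bounded by Lemma~\ref{lem:credit}.

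Call a move \emph{$s$-steady} if its phase has another move in a later $s$-window.

\begin{lemma}\label{lem:steady}
The expected total value of the $s$-steady moves is at most $\rho\,\E[A_s+\rho^dB]$.
\end{lemma}
\begin{proof}
In a move with pile $P$ and list $F$, the life of each active customer $v$ undergoes a \emph{trial}. The trial has target $\tau_v\in\{1,\dots,M\}$, the tier of $P$, and probability $p=1/|F|$. Before the draw, fix a strategy $f\in F$ with $h_v(f)=\tau_v$. The trial \emph{succeeds} if $f$ is drawn.

Fix an $s$-window $I$. A trial in $I$ is \emph{open} if no trial in $I$ with the same life, the same tier and at least the same target succeeds. For a life $x$ and a tier $q$, let $Y_{x,q}$ be the sum of the probabilities of their open trials. Here lives are indexed by their customer and their position among the lives of that customer, and $\mu(x)$ is the weight of the customer.

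Consider an $s$-steady move in $I$, with value $a$ and with $P,b,D,F$ as above. Its phase is used again after $I$. So at the end of $I$ its active set still has weight more than $\mu(D)/2$. Each customer of that set had a trial in this move. The trial is open, because the same life is still below the target at the end of $I$. Since $|F|\le c\mu(D)/b$,
\[
a=4L\omega(P)b\le8cL\,\omega(P)\cdot\frac1{|F|}\cdot\frac{\mu(D)}2.
\]
Hence the steady moves in $I$ have total value at most $8cL\sum_{x,q}\mu(x)\rho^qY_{x,q}$.

Let $\pi_{x,q}$ be the probability that some trial of $x$ with tier $q$ succeeds in $I$. We claim that
\begin{equation}\label{eq:hazard}
\E Y_{x,q}\le(2+\ln M)\,\pi_{x,q}\le2L\,\pi_{x,q}.
\end{equation}
The probabilities of the trials up to and including the first success, or of all trials if there is none, have expected sum $\pi_{x,q}$. Now condition on the history up to the first success, and consider only later trials. Fix $\tau$. Multiply $e^p$ over the trials with target at least $\tau$, and set the product to $0$ once one of them succeeds. This is a supermartingale, as $e^p(1-p)\le1$. So with probability at most $e^{-\xi}$, these trials all fail and their probabilities add up to more than $\xi$. If $\tau$ is the lowest target of an open later trial, then all later trials with target at least $\tau$ fail. By a union bound over $\tau$, the open later trials contribute more than $\xi$ with probability at most $Me^{-\xi}$. Their expected contribution is thus at most $1+\ln M$, which proves \eqref{eq:hazard}.

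Let $Z_I$ be the sum of $\mu(x)\rho^q$ over the pairs $(x,q)$ that have a success in $I$. We have shown that the steady moves in $I$ have expected value at most $16cL^2\,\E Z_I$. We now bound $\sum_IZ_I$ for every outcome.

A life enters a pile or ends in at most $L+1$ windows, and $\sum_{q<d}\rho^q\le\rho^d$. These windows contribute at most $(L+1)\rho^dB$ in total.

Any other life with a success in $I$ stays in one pile throughout $I$, and its height rises during $I$. So at the end of $I$ it is served by a player $i$ who switched in $I$. Consider the last switch of $i$ in $I$, say in round $t$. Just before it, all such lives served by $i$ were counted in the reach of its new strategy. There are two cases.
\begin{itemize}
\item If the switch is a move of value $a$, these lives contribute at most $Lm_i(t)<2La$. Its phase is counted in $A_s$, and different players have different phases. This gives at most $2LA_s$ in total.
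\item If the switch is in Step 2, none of these lives is in $P_t$. So they contribute at most $Lm_i(t-1)\le\rho^d\kappa_i$. By \eqref{eq:cost}, this gives at most $\rho^dB$ in total.
\end{itemize}
Altogether $\sum_IZ_I\le2L(A_s+\rho^dB)$. The lemma follows from $32cL^3\le\rho$.\qed
\end{proof}

\begin{lemma}\label{lem:moves}
$\E A_0\le X\,\E B$.
\end{lemma}
\begin{proof}
Let $1\le s\le d$, and consider a phase and an $(s-1)$-window in which it has a move. Either this move is $s$-steady, or the window lies in the last $s$-window in which the phase has a move. The second case occurs at most $R$ times per phase. By Lemmas~\ref{lem:credit} and~\ref{lem:steady},
\[
\E A_{s-1}\le\rho\,\E[A_s+\rho^dB]+R\,\E A_d\le\rho\,\E A_s+2\rho^{d+1}R^2\,\E B.
\]
Iterating this gives $\E A_0\le\rho^d\,\E A_d+2\rho^{2d+1}R^2\,\E B\le X\,\E B$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
The lives that end have total weight $B-1$, and $B$ is bounded since the number of rounds is fixed. A move of value $a$ ends lives of weight less than $2\delta a$. By \eqref{eq:cost} and Lemma~\ref{lem:moves},
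\[
\E B-1\le\frac{\E B}{8L}+2\delta\,\E A_0\le\frac{\E B}{4L}.
\]
Hence $\E B\le2$, $\E[B-1]\le1/(2L)$ and $\E A_0\le2X$. With probability at least $1/2$, we have $B-1\le1/L$.

Call a round \emph{quiet} if, after Step 2, the loose customers have weight at most $2^{-L/2}$ and no player is unhappy. Every move has value at least $2^{-L/2}$. So at most $2^{L/2}(A_0+B)$ rounds are not quiet. By \eqref{eq:large}, the expectation of this number is at most $2^{L/2}(2X+2)\le2^L/4$. There are $2^L-1$ rounds, so a quiet round exists with probability more than $1/2$.

Fix an outcome with $B-1\le1/L$ and a quiet round $t$, and let $S$ be the profile after Step 2 of this round. For every player $i$, subadditivity of the reach gives
\[
\lambda_i(V)\le2^{-L/2}+Lm_i(t)\le(L+1)2^{-L/2}+\frac L\delta\,u_i(S).
\]
By \eqref{eq:dev} and \eqref{eq:large}, $S$ is an $(\alpha,1/N)$-equilibrium with $\alpha=1+16L^2X$. A customer whose first life has not ended is at least as high as in $S^0$. The other customers have weight at most $1/L\le1/\log N$.\qed
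\end{proof}

If $S^0$ maximizes the sum of the payoffs, the equilibrium thus loses at most $1/\log N$ of the total weight against the optimum. We now remove the additive error for discrete games.

\begin{corollary}\label{cor:mult}
Let $N\ge4$. Suppose that $M\le N$, and that every positive payoff in every profile is at least $1/N$. Then there is an $(\alpha,0)$-equilibrium with $\alpha=\exp(O(\sqrt{\log N\log\log N}))$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with $2N$. For a player with positive payoff, the additive error is less than this payoff, so it suffices to raise $\alpha$ by $1$. A player with payoff $0$ can obtain at most $1/(2N)$, and hence only $0$.\qed
\end{proof}

Two special cases follow directly. In a set packing game with $n$ players, priority classes and integer weights, every positive payoff is at least $1/n$ before normalization. So Corollary~\ref{cor:mult} applies with $N=\max\{4,n\,w(J)\}$, for arbitrary strategy sets.

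In a Voronoi game, $n$ players choose among $q$ locations, possibly with individual restrictions. Each of $k$ unit customers goes to a nearest player, and ties are split equally. Breaking ties by a random order of the players gives a market game with $M\le nq$. So Corollary~\ref{cor:mult} applies with $N=\max\{4,nq,nk\}$, for arbitrary distances.

\section{A Lower Bound}

\begin{theorem}\label{thm:lower}
For every integer $\alpha\ge1$ there is a set packing game with priority classes, integer weights and downward closed strategy sets that has no $(\alpha,0)$-equilibrium. It satisfies $\log\log(n\,w(J))=O(\alpha^4)$, and it is a throughput scheduling game on unrelated machines with a common release date and deadline.
\end{theorem}

We need two facts on digraphs. The existence statement in the first is from \cite{AHLNVW}. We give a direct construction in order to bound the size.

\begin{lemma}\label{lem:digraph}
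For integers $Q\ge2$ and $\ell\ge1$, there is a digraph with at most $2^{2(\ell+1)Q^\ell}$ vertices and no directed cycle of length at most $\ell$, in which every set of at most $Q$ vertices has a common in-neighbor.
\end{lemma}
\begin{proof}
Take $1+Q+\dots+Q^\ell\le2Q^\ell$ labels. A vertex $x$ is a sequence of sets of labels $\Lambda_0(x),\dots,\Lambda_\ell(x)$ with $|\Lambda_s(x)|\le Q^s$, where $\Lambda_0(x)$ is a single label that occurs in none of the other sets. There is an arc $z\to x$ if $\Lambda_s(x)\subseteq\Lambda_{s+1}(z)$ for all $s<\ell$.

A cycle of length $s\le\ell$ through $z$ would give $\Lambda_0(z)\subseteq\Lambda_s(z)$, which is impossible. For a set $U$ of at most $Q$ vertices, put $\Lambda_{s+1}(z)=\bigcup_{x\in U}\Lambda_s(x)$ for $s<\ell$, and let $\Lambda_0(z)$ be an unused label. Then $z\to x$ for all $x\in U$.\qed
\end{proof}

For a digraph $\Gamma$, let $\varphi(\Gamma)=\sum_x1/(1+\deg^-(x))$. Aharoni et al.~\cite[Theorem 1.3]{ABCGZ} prove that a nonempty digraph in which all in-degrees are positive has a directed cycle of length at most $2\varphi(\Gamma)$. They state this for out-degrees, which is equivalent. Their averaging argument also gives the following.

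\begin{lemma}\label{lem:phi}
If $\Gamma$ has $k$ vertices and no directed cycle of length at most $\ell$, then $\varphi(\Gamma)\ge\min\{\ln(k+1),(\ell+1)/2\}$.
\end{lemma}
\begin{proof}
We use induction on $k$, and the case $k=0$ is trivial. If all in-degrees are positive, apply the quoted theorem. Otherwise consider $\sum_x\varphi(\Gamma-x)$. A vertex of in-degree $j\ge1$ contributes $(k-1-j)/(j+1)+1=k/(j+1)$ to this sum. A vertex of in-degree $0$ contributes $k-1$. So the sum is at most $k\varphi(\Gamma)-1$, and some $x$ has $\varphi(\Gamma)\ge\varphi(\Gamma-x)+1/k$. Now use $\ln k+1/k\ge\ln(k+1)$.\qed
\end{proof}

\begin{example}\label{ex:lower}
Take the digraph $\Gamma$ of Lemma~\ref{lem:digraph} for $Q=\lceil e^{2\alpha^2}\rceil$ and $\ell=4\alpha^2$. There is an item $j_0$ of weight $Q$. For each vertex $x$, there are an item $p_x$ of weight $2\alpha$, an item $q_x$ of weight $1$, and two players.
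\begin{itemize}
\item \emph{Leader} $x$ may select $\{p_x\}$, or any subset of $\{j_0\}\cup\{q_y:x\to y\}$.
\item \emph{Follower} $x$ may select at most one of $p_x$ and $q_x$.
\end{itemize}
Leader $x$ has top priority at $p_x$, and follower $x$ has top priority at $q_x$. All other priorities are equal. \eoe
\end{example}

\begin{proof}[of Theorem~\ref{thm:lower}]
Suppose that Example~\ref{ex:lower} has an $(\alpha,0)$-equilibrium. Let $U$ be the set of leaders $x$ who do not select $p_x$, and let $k=|U|$. For $x\in U$, follower $x$ could earn $2\alpha$, so it selects $p_x$. For $x\notin U$, follower $x$ can earn a positive amount only from $q_x$, so it selects $q_x$.

Each leader in $U$ could earn $2\alpha$, so it earns at least $2$. Together these leaders earn at most $Q+k$, from $j_0$ and the items $q_x$ with $x\in U$. Hence $k\le Q$, and $U$ has a common in-neighbor $z$. As $\Gamma$ has no loops, $z\notin U$, so leader $z$ earns $2\alpha$.

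Let $z$ switch to $\{j_0\}\cup\{q_x:x\in U\}$. It shares $j_0$ with at most $k$ leaders, and it shares $q_x$ only with in-neighbors of $x$ in $U$. By Lemma~\ref{lem:phi}, it earns at least
\[
\frac Q{k+1}+\varphi(\Gamma[U])\ \ge\ \min\Bigl\{\frac Q{k+1}+\ln(k+1),\ \frac{\ell+1}2\Bigr\}\ >\ 2\alpha^2.
\]
The last step uses $Q/\xi+\ln\xi\ge1+\ln Q$ for $\xi>0$. This contradicts the equilibrium condition. The size bound follows from $\log\log|V(\Gamma)|=O(\ell\log Q)=O(\alpha^4)$.

For the scheduling form, give each player one machine and each job the time window $[0,1]$. On leader $x$, job $p_x$ has length $1$, while $j_0$ and the jobs $q_y$ with $x\to y$ have length $1/(|V(\Gamma)|+1)$. On follower $x$, jobs $p_x$ and $q_x$ have length $1$. All other lengths are $2$.\qed
\end{proof}

\section{Conclusions}

Shared items can destroy pure equilibria, even up to any constant factor. For priority classes and integer weights, with $N=n\,w(J)$, the best factor that can always be guaranteed lies between $\Omega((\log\log N)^{1/4})$ and $\exp(O(\sqrt{\log N\log\log N}))$. The upper bound needs no assumption on the strategy sets.

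We do not know whether a polylogarithmic factor is possible. Our proof loses a polylogarithmic factor for each tier in Lemma~\ref{lem:credit}, and for each time scale in Lemma~\ref{lem:moves}. It is also open whether the additive error can be removed for arbitrary real weights, with a factor that is subpolynomial in the number of players alone. Finally, Lemma~\ref{lem:block} relies on mixed Nash equilibria, and an efficient version of it would be the first step towards computing these profiles.

\end{document}
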